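# The Price of Never Running a Task Below Its Utilization: Exact Response Time Bounds for GEDF-H on Heterogeneous Multiprocessors

Claude

*Autonomous unpublished manuscript*

## Abstract

On processors of different speeds, global EDF (GEDF) needs a rule that says which job gets which processor. The GEDF-H algorithm of Tong and Liu never places a job on a processor slower than its task's utilization. This paper determines what that property costs. Consider $m\ge2$ processors with speeds $s_1\ge\dots\ge s_m$, and implicit-deadline sporadic task systems that meet Tong and Liu's conditions. Under preemptive GEDF with *any* selection rule having the property, the supremum of the response time is exactly $1+\Lambda$ times the largest period, where

$$\Lambda=1-\frac{s_m}{s_1+\dots+s_m}+\sum_{k=1}^{m-1}\frac{s_k}{s_k+\dots+s_m}.$$

The lower bound also holds for clairvoyant rules and for non-preemptive GEDF-H. If $m\ge4$ and the processors come in equal-speed pairs, then no choice of priority points that treats identical tasks alike brings the worst-case tardiness below $(2\Lambda-1)/3$ periods.

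The property itself is the obstacle. We give a rule that violates it, uses timer-driven migrations, and keeps response times within $O(\log m)$ times the largest period for every feasible task system. When each processor is at least twice as fast as the next, this rule needs at most three such periods. On the same platforms, every rule with the property needs more than $m/2+1$.

## 1 Introduction

Many multicore chips combine fast and slow processors. A soft real-time (SRT) workload on such a chip may miss deadlines, provided its response times stay bounded. The size of the bound matters, because it determines latencies and buffer sizes.

Tong and Liu [1] observed that GEDF can fail on these platforms if it chooses processors arbitrarily. Their algorithm, GEDF-H, maintains a property they call (P0): a job runs only on processors whose speed is at least its task's utilization. Under a counting condition that makes (P0) achievable, they proved bounded response times up to full utilization. In their experiments the bound was often below three periods.

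Property (P0) leaves the scheduler much freedom. We ask how far the response time bound can be improved by sharper analysis, by better use of that freedom, or by different job priorities.

**Key observation.** Suppose that each of $m$ tasks almost fills one processor, and that one tiny task needs the leftover capacity. Under (P0), a large task can give up its leftover only by not running. While it is backlogged, this happens only when it holds the latest deadline.

Arbitrarily small release jitter decides which task that is. The chosen task falls one period behind the lighter tasks, and if its leftover is very small, it stays behind for a very long time. The same step can then be repeated among the lighter tasks. Each repetition drains their backlog further. Unless the total backlog was large to begin with, they run out of work and capacity is lost. At full utilization, lost capacity is never recovered.

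**Overview of related work.** For identical processors, Devi and Anderson [2] proved that GEDF has bounded tardiness, and Valente [3] sharpened their result to the *harmonic bound*. Priority points other than deadlines can lower such bounds [4]. Ahmed and Anderson [5] gave a tight bound, independent of $m$, for pseudo-harmonic periodic tasks. Our releases are sporadic, so their bound does not apply here.

For different speeds, Yang and Anderson showed that no work-conserving non-preemptive scheduler is SRT-optimal when running jobs cannot move [6]. They also showed that preemptive GEDF is SRT-optimal when earlier deadlines get faster processors [7]. Tang, Voronov and Anderson [8] reduced the tardiness bound for that rule from exponential to polynomial; see also [9]. Their bound depends on the ratio of the total utilization to the smallest utilization. The semi-partitioned scheduler EDF-tu [10] attains arbitrarily small tardiness, so a lower bound must restrict the scheduler. We know of no earlier tardiness lower bound that covers a whole class of selection rules and grows with $m$.

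Several of our tools are borrowed. The upper bound extends Valente's to different speeds, using lag invariants on sets of tasks as in [7, 8]. The lower bound sets tasks aside one at a time, as do harmonic lower bounds for cup games [11]. Our new rule uses frames as in [10] and shares processors in the spirit of the level algorithm [12].

**Contribution.** We prove three results.

- For every platform with $m\ge2$, we construct task systems on which every GEDF schedule obeying (P0) has tardiness arbitrarily close to $\Lambda$ periods or more. On platforms of at least two equal-speed pairs, a slightly weaker bound holds for all symmetric choices of priority points (Theorem 1).
- We prove a matching upper bound for preemptive GEDF under the conditions of [1]. Hence all rules obeying (P0) have the same worst case (Theorem 2).
- We give a rule that violates (P0) and needs only feasibility. Its response time is $O(\log m)$ times the largest period. It is at most three times the largest period if each processor is at least twice as fast as the next (Theorem 3).

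**Organization.** Sec. 2 gives the model and Sec. 3 the class of schedulers. Sec. 4 proves the lower and upper bounds. Sec. 5 presents the new rule, and Sec. 6 concludes. An appendix treats non-preemptive GEDF-H.

## 2 System Model

There are $m\ge2$ processors with speeds $s_1\ge\dots\ge s_m>0$. Let $R_k=s_k+\dots+s_m$ and $R=R_1$.

Task $\tau_i$ releases jobs at least $p_i$ time units apart. Each job needs at most $e_i$ units of work and has its deadline $p_i$ time units after its release. The utilization of $\tau_i$ is $u_i=e_i/p_i$. We write $U(S)$ for the total utilization of a set $S$ of tasks, $U_{sum}$ for that of all $n$ tasks, and $p_{max}$ for the largest period.

A job is *pending* from its release until its completion. It is *ready* if it is pending and all earlier jobs of its task are complete. Only ready jobs execute, each on at most one processor at a time. A task is pending if it has a pending job.

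A job with release $r$, deadline $d$ and completion time $f$ has *response time* $f-r$ and *tardiness* $\max(0,f-d)$. Schedules change only finitely often in any bounded interval.

Let $u_{(k)}$ be the $k$th largest utilization, with $u_{(k)}=0$ for $k>n$, and let $U_k=u_{(1)}+\dots+u_{(k)}$. The conditions of [1] are equivalent to

$$U_{sum}\le R\quad\text{and}\quad u_{(k)}\le s_k\ \ (1\le k\le m).\tag{1}$$

Feasibility [13] is the weaker condition

$$U_{sum}\le R\quad\text{and}\quad U_k\le s_1+\dots+s_k\ \ (1\le k<m).\tag{2}$$

Define

$$\Lambda=\Lambda(s_1,\dots,s_m)=1-\frac{s_m}{R}+\sum_{k=1}^{m-1}\frac{s_k}{R_k}.$$

Since $s_k/R_k\ge1/(m-k+1)$, we have $H_{m-1}\le\Lambda<m$, where $H_k$ is the $k$th harmonic number. The left inequality is an equality for identical speeds.

**Example 1.** The platform $(2,2,1,1)$ simulated in [1] has $\Lambda=13/6$. Call a platform *doubling* if $s_k\ge2s_{k+1}$ for all $k<m$. On such a platform $s_k/R_k>1/2$, so $\Lambda>m/2$. If all ratios $s_k/s_{k+1}$ tend to infinity, then $\Lambda$ tends to $m$.

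## 3 GEDF-based Scheduling Algorithms That Obey (P0)

A *GEDF-like* (GEL) scheduler assigns a constant $Y_i$ to each task. A job of $\tau_i$ released at $r$ has *priority point* $r+Y_i$. Earlier points have higher priority, and ties are broken by task index. GEDF is the case $Y_i=p_i$.

The constants may depend on the platform and on the whole task system. The scheduler is *symmetric* if tasks with the same cost and period receive the same constant.

At each instant, the $m$ highest-priority ready jobs are *selected*, or all ready jobs if there are fewer. A *selection rule* places the selected jobs on distinct processors. It may move them at any time and may use any information, including future releases.

A pending task that is not executing is *denied*. We call a schedule *compliant* if it has the following two properties.

> **(P0)** A job of $\tau_i$ executes only on processors of speed at least $u_i$.
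>
> **(P1)** A task is denied only if all $m$ processors execute jobs whose priority points are no later than that of its ready job.

Every preemptive GEL schedule satisfies (P1). Under (1), property (P0) can always be met by sorting the selected jobs by utilization. By GEDF-H we mean any implementation of the algorithm of [1] that maintains (P0). With three or more speeds, this may require repeating its displacement step.

## 4 Response Time Analysis for GEDF-H

The analysis has three steps.

1. Construct a task system and a release sequence that force large tardiness in every compliant schedule (Sec. 4.1).
2. Bound the time for which a job can be kept waiting, in a form that Sec. 5 can reuse (Sec. 4.2).
3. Show that the two bounds meet (Sec. 4.3).

### 4.1 Lower Bound

We treat two settings together. Each divides the indices $1,\dots,m$ into groups $G_1,\dots,G_q$, with $q\ge2$.

- **Setting I.** The scheduler is GEDF and the platform is arbitrary. Put $q=m$, $G_g=\{g\}$ and $\Lambda^*=\Lambda$.
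- **Setting II.** The scheduler is any symmetric GEL scheduler, $m\ge4$ is even, and $s_{2g-1}=s_{2g}$ for all $g$. Put $q=m/2$, $G_g=\{2g-1,2g\}$ and $\Lambda^*=\Lambda(s_2,s_4,\dots,s_m)$.

In both settings $1\le\Lambda^*<m$. Fix $0<\gamma\le1/4$ and put $D=\Lambda^*-\gamma$. Let $\varepsilon=1/N$, where $N$ is a sufficiently large integer. Constants hidden in $O(\cdot)$ depend only on the platform. In particular, they do not depend on the $Y_i$.

**The tasks.** All periods equal 1, and every job needs its full cost. Put

$$\delta_g=\varepsilon^{2(q-g)+1}\quad(1\le g\le q),\qquad\delta_0=0.$$

For $i\in G_g$, the *main* task $\tau_i$ has $u_i=s_i(1-\delta_g)$. One further task, the *pilot* $\tau_0$, has $u_0=R-\sum_{i\ge1}u_i\le R\varepsilon$.

For small $\varepsilon$, condition (1) holds with $U_{sum}=R$. Also, $u_i$ exceeds every speed smaller than $s_i$. So (P0) forces main task $\tau_i$ to run at speed at least $s_i$.

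The tasks of $G_g$ share one constant, which we write as $Y^{(g)}$. Let $w_g=\sum_{i\in G_g}u_i$ and $W_g=w_g+\dots+w_q$. Define

$$a_0=D-Y^{(q)},\qquad\lambda_0=a_0-1+\frac{w_q}{W_1},$$

$$\lambda_k=\lambda_{k-1}-\frac{w_k}{W_k},\qquad a_k=\lambda_k+1\qquad(1\le k<q).$$

These definitions give

$$W_k\lambda_{k-1}=w_ka_k+W_{k+1}\lambda_k\qquad(1\le k<q),\tag{3}$$

$$\lambda_{q-1}+Y^{(q)}=D-\Lambda^*+O(\varepsilon)=-\gamma+O(\varepsilon).\tag{4}$$

**The releases.** Time is divided into $N$ *cycles*. Each cycle consists of *stages* $0,1,\dots,q-1$, and stage $k$ has length $T_k=\varepsilon^{-2(q-k)}$. Thus

$$\delta_kT_k\le\varepsilon,\qquad\delta_gT_k\ge1/\varepsilon\quad(g>k).\tag{5}$$

In stage 0 the group $G_q$ is *late*. In stage $k\ge1$ the group $G_k$ is late. All other main tasks are *early*. An early task in a group $G_g$ with $g>k$ is called *quick* in stage $k$.

Choose $\phi_i\in[0,1)$ so that $\phi_i+Y_i$ is an integer. Main task $\tau_i$ has one job for each *nominal release* $\rho\in\{\phi_i,\phi_i+1,\dots\}$ within the $N$ cycles. The integer $\rho+Y_i$ is the job's *round*. The job belongs to the stage that contains $\rho$.

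Let $\eta=\varepsilon^2/(3q)$. In the $r$th stage overall ($0\le r<qN$), put $\theta=3r\eta$. If this is stage $k$ of its cycle, jobs are released as follows.

- An early task releases its job at $\rho+\theta$.
- A late task releases its job at $\rho+\theta+2\eta$.
- The pilot releases a job at every time $j+\min(\theta+\eta-Y_0,\ a_k)$, with $j$ an integer, that lies in the stage but not in its first time unit. We call this *pilot job $j$*.

Within the stage, a job of round $j$ has priority point $j+\theta$ if it is early and $j+\theta+2\eta$ if it is late. Pilot job $j$ has priority point at most $j+\theta+\eta$.

The jitter of a main task never decreases and stays below $\varepsilon$. The pilot pauses at the start of each stage. Hence the release sequence is legal. It does not depend on the selection rule.

Fix a compliant schedule. We derive a contradiction from the following assumption.

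> **(A)** No job has tardiness greater than $\Lambda^*-2\gamma$.

By (A), every response time is at most $m+1$. The *waste* in an interval is the integral of the total speed of the idle processors.

**Lemma 1.** *Some cycle has waste $O(\varepsilon)$.*

*Proof.* Let $T$ be the total length of the cycles. Each main task releases $T$ jobs, and the pilot releases $T-qN$. All but at most $m+3$ jobs of each task are complete at time $T$. The total waste is therefore at most $R(m+3)+u_0qN\le R(m+3+q)$. There are $1/\varepsilon$ cycles. ∎

From now on we work inside such a cycle.

**Definition 1.** The *core* of a stage is the stage without its first and last $m+3$ time units. The *current job* of a main task is its first incomplete job, whether released or not. Let $A_i(t)$ be the work done on $\tau_i$ by time $t$. The *backlog* and the *position* of a main task are

$$\ell_i(t)=t-\phi_i-A_i(t)/u_i,\qquad y_i(t)=\ell_i(t)-Y_i.$$

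Suppose the current job has nominal release $\rho$ and a fraction $\nu$ of it is complete. Then $\ell_i(t)=t-\rho-\nu$, so the round of the current job is $\lfloor t-y_i(t)\rfloor$. We also have $\rho\le t+1$, because the preceding job, if any, has been released. By (A), at a core instant all current jobs and all pending pilot jobs belong to the present stage.

**Lemma 2.** *There is a $\kappa=O(\varepsilon)$, with $\kappa\ge\varepsilon$, such that $-\kappa\le\ell_i(t)\le D$ for every main task and every core instant $t$.*

*Proof.* Let $I$ be an interval of length at most $m+3$ in the cycle. Whenever some main task is not executing, either the pilot executes or a processor is idle. By (A) and Lemma 1, such instants have total length $O(\varepsilon)$ in $I$.

At all other instants, each main task $\tau_i$ has speed at least $s_i$, and these speeds sum to $R$. So $\tau_i$ has speed exactly $s_i$. It follows that $\tau_i$ executes at most $|I|+O(\varepsilon)$ jobs' worth of work in $I$.

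For the lower bound, take the last job of $\tau_i$ that began executing before $t$. Let $\rho$ be its nominal release and $\nu\le1$ its completed fraction, so that $\ell_i(t)=t-\rho-\nu$. If $t-\rho\ge1$, this is nonnegative. Otherwise, taking $I=[\rho,t]$ gives $\nu\le t-\rho+O(\varepsilon)$.

For the upper bound, let $\rho$ and $\nu$ refer to the current job, and let $f$ be its completion time. By (A), $f\le\rho+\varepsilon+1+\Lambda^*-2\gamma$. Taking $I=[t,f]$ gives $1-\nu\le f-t+O(\varepsilon)$. Hence

$$\ell_i(t)\le f-\rho-1+O(\varepsilon)\le\Lambda^*-2\gamma+O(\varepsilon)\le D.\qquad∎$$

**Definition 2.** For $0\le k<q$, let $V_k(t)=\sum_{g>k}\sum_{i\in G_g}u_iy_i(t)$.

**Lemma 3.** *For $t\le t'$ in the cycle, $V_k(t')\le V_k(t)+R\delta_k(t'-t)+O(\varepsilon)$.*

*Proof.* Put $\Delta=t'-t$. The processors do $R\Delta-O(\varepsilon)$ work in $[t,t']$. The pilot receives at most $u_0(\Delta+m+2)=u_0\Delta+O(\varepsilon)$ of it.

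The tasks of $G_1,\dots,G_k$ can do no better than occupy the fastest processors. So they receive at most $(w_1+\dots+w_k+R\delta_k)\Delta$.

The remaining tasks therefore receive at least $(W_{k+1}-R\delta_k)\Delta-O(\varepsilon)$. Finally, $V_k(t')-V_k(t)$ equals $W_{k+1}\Delta$ minus the work that they receive. ∎

Call stage $k$ *steady* if, at every core instant, some late task has position at most $a_k$. Put $\zeta=(m+3)u_0/s_m=O(\varepsilon)$.

**Lemma 4.** *Let stage $k$ be steady, and let $t$ be a core instant at least one time unit after the core begins.*

*(a) Every pilot job $j$ of the stage with $j+a_k+\zeta\le t$ is complete at $t$.*

*(b) An early task $\tau_i$ is denied at $t$ only if $y_i(t)<a_k-1+\zeta$.*

*Proof.* There are only $m+1$ tasks. By (P1), a task is denied only if all the other tasks execute jobs with priority points no later than its own.

(a) Suppose pilot job $j$ is incomplete at $t$. It was released by time $j+a_k$, so it is pending throughout $[t-\zeta,t]$.

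At each instant $t'$ of this interval, the current job of some late task has round at least $\lfloor t'-a_k\rfloor\ge j$. Its priority point is later than that of the pilot's ready job. So the pilot is not denied, and it performs at least $(m+3)u_0$ work in the interval. This is impossible, since by (A) at most $m+2$ pilot jobs are pending at $t-\zeta$.

(b) Suppose $\tau_i$ is denied. Let $j=\lfloor t-y_i(t)\rfloor$ be its round, so that its priority point is $j+\theta$. Every late task then executes a job of round less than $j$. Steadiness gives $\lfloor t-a_k\rfloor<j$, that is, $t<j+a_k$.

The pilot executes some job $j'$. We claim that $j'<j$. If the minimum in the pilot's release time is attained by its first term, then the priority point of job $j'$ is $j'+\theta+\eta$, and this is at most $j+\theta$. Otherwise, its release time is $j'+a_k\le t<j+a_k$. The claim follows in both cases.

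Job $j'$ is incomplete, so part (a) gives

$$t<j-1+a_k+\zeta\le t-y_i(t)-1+a_k+\zeta.\qquad∎$$

Let $t_k$ be the end of the core of stage $k$.

**Lemma 5.** *If stage $k$ is steady, then every quick task satisfies $y_i(t_k)\le a_k-1+O(\varepsilon)$.*

*Proof.* Let $i\in G_g$ and put $c=a_k-1+\zeta+Y_i$. We ignore the first time unit of the core. By Lemma 4(b), $\tau_i$ is denied only when $\ell_i<c$.

**Case 1: $c\ge-\kappa$.** A main task that is not pending has backlog below $\varepsilon$. So $\tau_i$ executes whenever $\ell_i>\max(c,\varepsilon)$. By (P0), $\ell_i$ then decreases at rate at least $s_i/u_i-1\ge\delta_g$.

Initially $\ell_i\le D<m$, and $\delta_gT_k\ge1/\varepsilon$ by (5). Hence $\ell_i(t_k)\le\max(c,\varepsilon)\le c+2\kappa$, as required.

**Case 2: $c<-\kappa$.** We show that this case cannot occur. By Lemma 2, $\tau_i$ is never denied. So each of its jobs completes within $1-\delta_g$ time units of becoming ready.

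The delay between a job's release and its becoming ready starts at no more than $m+1$. It drops by at least $\delta_g$ per job until it reaches zero, which takes $O(1/\delta_g)=O(\varepsilon T_k)$ time. From then on, $\tau_i$ is not pending during the $\delta_g$ time units before each of its releases. The core contains at least $T_k/2$ such *gaps*. We claim that a second task is also not pending during these gaps.

In Setting II, the other task of $G_g$ has the same value of $c$ and the same release times. It therefore has the same gaps.

In Setting I, all constants $Y_i$ equal 1. So $c=a_k+\zeta$, and each gap has the form $[j+\theta-\delta_g,\ j+\theta)$ for an integer $j$. Since $a_k+\zeta<-\kappa\le-\delta_g$, Lemma 4(a) shows that all pilot jobs up to $j$ are complete when the gap begins.

Pilot job $j+1$ is released at $j+\min(\theta+\eta,\ a_k+1)$. We have $a_k\ge-\gamma-O(\varepsilon)$, by (4) if $k\ge1$ and by $\Lambda^*\ge1$ if $k=0$. So this release occurs at $j+\theta+\eta$, after the gap. The pilot is therefore not pending during the gap.

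In both settings, at most $m-1$ tasks are pending during a gap. The waste is then at least $s_m\delta_gT_k/2\ge s_m/(2\varepsilon)$, which contradicts the choice of the cycle. ∎

**Lemma 6.** *For $0\le k<q$, $V_k(t_k)\le W_{k+1}\lambda_k+O(\varepsilon)$.*

*Proof.* We use induction on $k$. By Lemma 2, the tasks of $G_q$ have position at most $a_0$ at all core instants. So stage 0 is steady. All other main tasks are quick in stage 0, and Lemma 5 gives

$$V_0(t_0)\le(W_1-w_q)(a_0-1)+w_qa_0+O(\varepsilon)=W_1\lambda_0+O(\varepsilon).$$

Let $k\ge1$. If stage $k$ is steady, the claim follows from Lemma 5, because $a_k-1=\lambda_k$.

Otherwise, there is a core instant $t$ at which every task of $G_k$ has position above $a_k$. We have $t_k-t_{k-1}=T_k$. By Lemma 3 and (5), each of $V_{k-1}$ and $V_k$ grows by at most $O(\varepsilon)$ over any subinterval of $[t_{k-1},t_k]$. Therefore

$$\begin{aligned}V_k(t_k)&\le V_k(t)+O(\varepsilon)\\&\le V_{k-1}(t)-w_ka_k+O(\varepsilon)\\&\le V_{k-1}(t_{k-1})-w_ka_k+O(\varepsilon)\\&\le W_k\lambda_{k-1}-w_ka_k+O(\varepsilon)&&\{\text{by induction}\}\\&=W_{k+1}\lambda_k+O(\varepsilon).&&\{\text{by (3)}\}\qquad∎\end{aligned}$$

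Take $k=q-1$ in Lemma 6. By (4), some task of $G_q$ has backlog at most $-\gamma+O(\varepsilon)$ at time $t_{q-1}$. For small $\varepsilon$ this contradicts Lemma 2. Assumption (A) is therefore false, and we have proved the following.

**Theorem 1.** *In Setting I or II, let $0<\gamma\le1/4$. There are $m+1$ tasks of period 1 that satisfy (1), and a finite legal release sequence, such that every compliant schedule has a job with tardiness greater than $\Lambda^*-2\gamma$.*

To compare the two settings, write $\Lambda=\sum_{k\le m}s_k/R_k-s_m/R$. In Setting II, the two terms of a pair sum to at most $3/2$ times the corresponding term for the platform $(s_2,s_4,\dots,s_m)$. Hence

$$\Lambda^*\ge\frac23\Lambda-\frac{4s_m}{3R}\ge\frac{2\Lambda-1}{3}.$$

### 4.2 Upper Bound

Consider a set $K$ of tasks, an integer $\mu\ge1$, and a capacity $C\ge U(K)$. Call $S\subseteq K$ *small* if $|S|<\mu$. Assume that $C_S=C-U(S)$ is positive for every small $S$.

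A task of $K$ *leads* if its ready job is among the $\mu$ highest-priority ready jobs of $K$ under GEDF. We assume that the schedule has the following two properties for some $\xi>0$.

> **(P2)** If all tasks of a set $S\subseteq K$ lead throughout an interval $I$, then they receive at least $U(S)|I|-\xi$ work in $I$.
>
> **(P3)** If $\mu$ tasks lead at each instant of $I$, then the leading jobs receive at least $C|I|-\xi$ work in $I$.

**Definition 3.** The *processor share* (PS) schedule serves each job at a constant rate from its release to its deadline. Let $lag_i(t)$ be the work done on $\tau_i$ by time $t$ in PS, minus that done in the actual schedule. Let $LAG(S,t)=\sum_{i\in S}lag_i(t)$.

Lags are continuous. A task that is not pending has $lag_i\le0$. A task whose ready job has deadline $d$ satisfies

$$lag_i(t)\le e_i+u_i\max(0,t-d).\tag{6}$$

**Lemma 7.** *Suppose that $LAG(S',t')\le B$ for all small $S'$ and all $t'\le t$. Let $d\le t$, and let $\mathbf d$ be the set of jobs of $K$ with deadlines at most $d$. Suppose that at least $\mu$ tasks have pending jobs in $\mathbf d$ at $t$, and let $S$ be a small set of such tasks. Let $w$ be the work remaining at $t$ on those jobs of $\mathbf d$ whose tasks are outside $S$. Then*

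$$LAG(S,t)+w\le B+\xi-C_S(t-d).$$

*Proof.* Let $t_b$ be the earliest time such that at least $\mu$ tasks have pending jobs in $\mathbf d$ throughout $[t_b,t]$. No job of $\mathbf d$ is released at or after $d$, so $t_b\le d$.

Let $F$ be the total lag of the jobs that are in $\mathbf d$ or belong to a task of $S$. Then $F(t)=LAG(S,t)+w$.

Just before $t_b$, the tasks with pending jobs in $\mathbf d$ form a small set. Each of them contributes at most $lag_i$ to $F$. Every other task contributes at most zero. For such a task in $S$, this is because its job of $\mathbf d$ that is pending at $t$ has not yet been released, and so neither has any later job. By continuity, $F(t_b)\le B$. This also holds if $t_b=0$, since $B\ge LAG(\emptyset,0)=0$.

During $[t_b,t]$, PS gives the jobs counted by $F$ at most $C(d-t_b)+U(S)(t-d)$ work. All leading jobs are in $\mathbf d$. So by (P3), the actual schedule gives the counted jobs at least $C(t-t_b)-\xi$ work. Subtracting proves the lemma. ∎

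**Definition 4.** Put $b(\emptyset)=0$. For nonempty small $S$, put

$$b(S)=\max_{i\in S}\Big(b(S\setminus i)+\frac{e_i+2\xi}{C_{S\setminus i}}\Big).$$

With the maximum and minimum taken over small sets, let

$$x_\xi=\max_Sb(S)+\frac{3\xi}{\min_SC_S},\qquad z(S)=x_\xi-b(S),\qquad\beta(S)=Cx_\xi-C_Sz(S).$$

We have $\beta(\emptyset)=0$ and $z(S)>0$. For $i\in S$, we also have $C_{S\setminus i}\,z(S\setminus i)\ge C_{S\setminus i}\,z(S)+e_i+2\xi$. Therefore

$$\beta(S)\le Cx_\xi-3\xi,\qquad\beta(S)-\beta(S\setminus i)\ge e_i+u_iz(S)+2\xi.\tag{7}$$

As $\xi\to0$, the value $x_\xi$ tends to

$$x_0=\max\ \sum_g\frac{e_{i_g}}{C-u_{i_1}-\dots-u_{i_{g-1}}},\tag{8}$$

where the maximum is over sequences $i_1,i_2,\dots$ of fewer than $\mu$ distinct tasks of $K$.

**Lemma 8.** *Suppose that at a time $t\ge d$, at least $\mu$ tasks of $K$ have pending jobs with deadlines at most $d$. Let $w$ be the total work remaining on all such jobs. Then $t+w/C\le d+x_\xi$.*

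*Proof.* We show that $LAG(S,t)\le\beta(S)$ for all small $S$ and all $t$. The lemma then follows from (7) and Lemma 7, applied with $S=\emptyset$ and $B=Cx_\xi-3\xi$.

By (7), $\beta(S)\ge2\xi$ for nonempty $S$. Suppose that $t^*$ is the first time at which $LAG(S,t^*)=\beta(S)$ for some nonempty small $S$. Consider any $t\le t^*$ at which some task of $S$ does not lead. We claim that $LAG(S,t)\le\beta(S)-2\xi$.

**Case 1.** Some $i\in S$ has $lag_i(t)\le e_i+u_iz(S)$. Since $LAG(S\setminus i,t)\le\beta(S\setminus i)$, the claim follows from (7).

**Case 2.** There is no such $i$. By (6), every task of $S$ has a ready job with deadline before $t-z(S)$. Let $d'$ be the latest of these deadlines. Some task of $S$ does not lead, so at least $\mu$ tasks have ready jobs with deadlines at most $d'$. Lemma 7 gives

$$LAG(S,t)\le Cx_\xi-2\xi-C_Sz(S)=\beta(S)-2\xi.$$

The claimed inequality also holds at time 0. Let $t'$ be the supremum of 0 and the instants just considered. All tasks of $S$ lead between $t'$ and $t^*$. By continuity and (P2),

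$$LAG(S,t^*)\le LAG(S,t')+\xi\le\beta(S)-\xi,$$

a contradiction. ∎

### 4.3 Determining the Worst Case

Consider a preemptive GEDF schedule that obeys (P0), for a task system that satisfies (1). Let $K$ contain all tasks, and take $\mu=m$ and $C=R$. Then $C_S\ge s_m$ for every small $S$, and (P2) and (P3) hold for every $\xi>0$. So Lemma 8 holds with $x_0$ in place of $x_\xi$.

**Lemma 9.** *In this schedule, every job of $\tau_i$ has tardiness at most $x_0+p_i(1-s_m/R)$. Moreover, $x_0\le p_{max}\sum_{k<m}s_k/R_k$.*

*Proof.* Let $v=\max(u_i,s_m)$. The task always executes at speed at least $v$, and $e_i/v\le p_i$. We show by induction on its jobs that a job with deadline $d$ completes by

$$d+x_0+e_i(1/v-1/R).$$

This suffices, because $e_i(1/v-1/R)\le p_i(1-v/R)\le p_i(1-s_m/R)$.

Let $[t,f)$ be the job's final interval of uninterrupted execution, and let $w\le e_i$ be its remaining work at $t$. Then $f\le t+w/v$. There are three cases.

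- If $t\le d$, the claim follows from $x_0\ge e_i/R$.
- If $t>d$ and the job was ready but not selected just before $t$, then Lemma 8 and continuity give $t+w/R\le d+x_0$. Hence $f\le d+x_0+w(1/v-1/R)$.
- Otherwise, the preceding job completes at $t$. Its deadline is at most $d-p_i$, and $f\le t+p_i$. The induction hypothesis gives the claim.

To bound $x_0$, first replace each $e_i$ in (8) by $u_ip_{max}$. The resulting sum increases with each utilization. By (1), we may therefore replace the $k$th largest utilization in the sequence by $s_k$.

Next consider adjacent entries $a\ge a'$, and let $T$ be the capacity that remains before them. Then

$$\Big(\frac aT+\frac{a'}{T-a}\Big)-\Big(\frac{a'}T+\frac a{T-a'}\Big)=\frac{aa'}T\Big(\frac1{T-a}-\frac1{T-a'}\Big)\ge0.$$

So the nonincreasing order maximizes the sum, which is then at most $p_{max}\sum_{k<m}s_k/R_k$. ∎

Lemma 9 bounds the tardiness by $\Lambda p_{max}$. Together with Setting I of Theorem 1, this gives the exact worst case.

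**Theorem 2.** *Fix a platform with $m\ge2$ and any selection rule that obeys (P0). Under preemptive GEDF, over all task systems satisfying (1) and all legal release sequences, the supremum of the response time divided by $p_{max}$ is exactly $1+\Lambda$.*

On the platform $(2,2,1,1)$ this value is $19/6$. So three periods cannot be guaranteed there, even when all periods are equal. This does not conflict with the experiments of [1], which use random task sets.

## 5 A GEDF-based Scheduling Algorithm That Violates (P0)

A heavy task can also give up its leftover capacity by running briefly on a slower processor. We now build a rule on this idea, assuming only (2).

Call a vector $v\in\mathbb R^m$ with sum $R$ *realizable* if it is a convex combination of permutations of $(s_1,\dots,s_m)$. By Rado's theorem [14], this holds exactly when, for each $k$, the $k$ largest entries of $v$ sum to at most $s_1+\dots+s_k$. Equivalently, for each $l$, the $l$ smallest entries sum to at least $P_l$, the total speed of the $l$ slowest processors.

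For $0\le h<m$, put

$$\sigma_h=\frac{R-U_h}{m-h},\qquad v^h=(u_{(1)},\dots,u_{(h)},\sigma_h,\dots,\sigma_h).$$

Call $h$ *admissible* if $u_{(h+1)}\le\sigma_h$ and $v^h$ is realizable.

**Lemma 10.** *An admissible $h$ exists.*

*Proof.* Take the least $h$ with $u_{(h+1)}\le\sigma_h$. There is one, because $h=m-1$ qualifies.

If $h\ge1$, then $\sigma_{h-1}$ is a weighted average of $u_{(h)}$ and $\sigma_h$, and $u_{(h)}>\sigma_{h-1}$. Hence $u_{(h)}>\sigma_h$, and $v^h$ is nonincreasing.

Its prefix sums satisfy the required inequalities for $k\le h$ by (2), and with equality for $k=m$. Between $h$ and $m$ they are linear in $k$, whereas $s_1+\dots+s_k$ is concave. So the inequalities hold throughout. ∎

**GEDF-L description.** Let $h$ be the largest admissible index, and put $\mu=m-h$. The $h$ tasks of largest utilization are *heavy*. The others are *light* and form the set $K$.

Choose a frame length $Q$. In every frame, map $m$ *lanes* to the processors by one fixed sequence of permutations, timed so that the average lane speeds are $v^h$. Over any interval $I$, a set of lanes then supplies at least $|I|$ times its total average speed, minus $RQ$.

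GEDF selects jobs as usual. They are placed as follows.

1. A selected heavy task uses its own lane, whose average speed is its utilization.
2. The leading light tasks use the $\mu$ lanes of average speed $\sigma_h$. Each keeps its lane for as long as it leads. They are all selected, since there are only $h$ heavy tasks.
3. Any other selected job uses a free lane.

The assumptions of Sec. 4.2 hold for $K$ with $C=\mu\sigma_h=R-U_h$ and $\xi=RQ$. Below, $x_\xi$ and $x_0$ refer to these parameters.

**Lemma 11.** *Under GEDF-L, every job of $\tau_i$ has response time at most $x_\xi+2p_i+\xi/u_i$.*

*Proof.* Call a task *served* if it is heavy and selected, or light and leading. Suppose a pending task is not served at time $t$, and its ready job has deadline $d$. Then at least $\mu$ light tasks have ready jobs with deadlines at most $d$. By Lemma 8,

$$t\le d+x_\xi.\tag{9}$$

Now take a job of $\tau_i$ with deadline $d$ and completion time $f$. Let $t$ be the supremum of 0 and the instants before $f$ at which $\tau_i$ is not served. If $t=f$, then (9) proves the lemma.

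Otherwise, let $d'\le d$ be the deadline of the task's ready job at $t$. Either that job is released at $t$, or the task was pending but not served just before $t$. In both cases $t\le d'+x_\xi$.

Throughout $(t,f)$ the task holds one lane, of average speed at least $u_i$. It performs at most $u_i(d-d'+p_i)$ work there. Hence $f-t\le d-d'+p_i+\xi/u_i$, and so $f\le d+x_\xi+p_i+\xi/u_i$. ∎

**Lemma 12.** *On every platform, $x_0\le(H_m-1)p_{max}$. On a doubling platform, $x_0<p_{max}$.*

*Proof.* Put $u=u_{(h+1)}\le\sigma_h$. By (8),

$$\frac{x_0}{p_{max}}\le\sum_{g=0}^{\mu-2}\frac{u}{C-gu}\le H_\mu-1.\tag{10}$$

This proves the first claim, and also the second if $\mu\le3$. It remains to treat a doubling platform with $\mu\ge4$ and $u>0$.

Put $\sigma'=\sigma_{h+1}$. Since $C=\mu\sigma_h=u+(\mu-1)\sigma'$, we have $\sigma'\ge u\ge u_{(h+2)}$. The index $h+1$ is not admissible, so $v^{h+1}$ is not realizable.

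Let $j\ge1$ be the number of values among $u_{(1)},\dots,u_{(h+1)}$ that are at most $\sigma'$, and put $j'=j+\mu-1$. In increasing order, $v^{h+1}$ consists of those $j$ values, then $\mu-1$ copies of $\sigma'$, and then the $m-j'$ largest utilizations.

Let $E_l$ be the sum of its $l$ smallest entries. By (2), $E_l\ge P_l$ for all $l\ge j'$. On $[j,j']$, the sum $E_l$ is linear in $l$ and $P_l$ is convex. So if $E_j\ge P_j$, then $E_l\ge P_l$ for all $l\ge j$. As the vector is not realizable, it follows that $E_l<P_l$ for some $l\le j$. Therefore

$$u\le\frac{E_l}l<\frac{P_l}l\le\frac{P_j}j,\qquad\sigma'\ge\frac{E_{j'}}{j'}\ge\frac{P_{j'}}{j'}.$$

On a doubling platform, $P_{l+1}\ge2P_l$. Also $j'\le\mu j$. Hence $\sigma'\ge2^{\mu-1}u/\mu\ge2u$, and so $C\ge(2\mu-1)u$. The sum in (10) is then at most $(\mu-1)/(\mu+1)<1$. ∎

Letting $Q$ tend to zero in Lemma 11 gives the following theorem.

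**Theorem 3.** *Let the task system satisfy (2), and let $\eta>0$. For all sufficiently small $Q>0$, the response time of $\tau_i$ under GEDF-L is at most $(H_m-1)p_{max}+2p_i+\eta$. On a doubling platform, it is at most $p_{max}+2p_i\le3p_{max}$.*

On the same doubling platforms, Theorem 2 and Example 1 show that every rule obeying (P0) has a worst case above $(m/2+1)p_{max}$.

## 6 Conclusion

On every platform, the worst-case response time of preemptive GEDF-H is exactly $(1+\Lambda)p_{max}$. Neither sharper analysis nor another rule obeying (P0) can lower it. On paired platforms, symmetric priority points can lower the worst-case tardiness by at most about a third. Giving up (P0) lowers the response time to $O(\log m)\,p_{max}$ in general, and to $3p_{max}$ on doubling platforms, with the job priorities unchanged.

These results have limits. The exact value is a worst case over task systems, and our construction approaches it only after very long release sequences. GEDF-L migrates jobs on a timer, and we have not charged for those migrations. It remains open whether a rule that moves jobs only at releases and completions can match Theorem 3. It is also open whether pairing and symmetry can be removed from Setting II.

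## References

[1] G. Tong and C. Liu. Supporting soft real-time sporadic task systems on heterogeneous multiprocessors with no utilization loss. arXiv:1405.7322, 2014.

[2] U. Devi and J. Anderson. Tardiness bounds under global EDF scheduling on a multiprocessor. *Real-Time Systems* 38(2), 2008.

[3] P. Valente. Using a lag-balance property to tighten tardiness bounds for global EDF. *Real-Time Systems* 52(4):486–561, 2016.

[4] J. Erickson, J. Anderson, and B. Ward. Fair lateness scheduling: reducing maximum lateness in G-EDF-like scheduling. *Real-Time Systems* 50(1), 2014.

[5] S. Ahmed and J. Anderson. Tight tardiness bounds for pseudo-harmonic tasks under global-EDF-like schedulers. *ECRTS*, 2021.

[6] K. Yang and J. Anderson. On the soft real-time optimality of global EDF on multiprocessors: from identical to uniform heterogeneous. *RTCSA*, 2015.

[7] K. Yang and J. Anderson. On the soft real-time optimality of global EDF on uniform multiprocessors. *RTSS*, 2017.

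[8] S. Tang, S. Voronov, and J. Anderson. GEDF tardiness: open problems involving uniform multiprocessors and affinity masks resolved. *ECRTS*, 2019.

[9] S. Tang. *Extending Soft Real-Time Analysis for Heterogeneous Multiprocessors*. PhD thesis, University of North Carolina at Chapel Hill, 2024.

[10] K. Yang and J. Anderson. An optimal semi-partitioned scheduler for uniform heterogeneous multiprocessors. *ECRTS*, 2015.

[11] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

[12] E. Horvath, S. Lam, and R. Sethi. A level algorithm for preemptive scheduling. *Journal of the ACM* 24(1), 1977.

[13] S. Funk, J. Goossens, and S. Baruah. On-line scheduling on uniform multiprocessors. *RTSS*, 2001.

[14] A. Marshall, I. Olkin, and B. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer, 2011.

## Appendix: Lower Bound for NP-GEDF-H

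Under NP-GEDF-H, a job that has started executes until it completes, although it may be moved to maintain (P0). Whenever a processor is free, the highest-priority waiting ready job starts. To apply Setting I of Theorem 1, we only need to verify (P1).

**Lemma 13.** *If all periods are equal, then every NP-GEDF-H schedule satisfies (P1).*

*Proof.* No processor is idle while a ready job waits. Suppose that (P1) first fails at time $t$. Then a ready job $J'$ waits while a job $J$ with a strictly later deadline executes. Job $J$ started before $t$, since at $t$ the scheduler would have preferred $J'$.

Consider the ready jobs that have deadlines earlier than that of $J$ and need to start at $t$. The periods are equal, so each of them was released before $J$. None was ready and waiting just before $t$, because (P1) held then.

Each of them therefore became ready at $t$ through the completion of its predecessor, which freed a processor. So all of them start at $t$, including $J'$. This is a contradiction. ∎

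The tasks of Theorem 1 have equal periods, so the theorem below follows.

**Theorem 4.** *On every platform with $m\ge2$, over task systems satisfying (1), the supremum of the response time under NP-GEDF-H divided by $p_{max}$ is at least $1+\Lambda$.*
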